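# On the size of message buffers in parametric verification of failure detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial synchrony, failure detectors rely on a bound $\Delta$ on message delay and a bound $\Phi$ on relative speed. Tran, Konnov, and Widder proved a cutoff of two processes for symmetric point-to-point algorithms. They then verified the Chandra and Toueg failure detector with a buffer encoding that has exponentially many states in $\Delta$. In this paper, we show how far such encodings can be improved for a program with $L$ locations and $k$ distinct messages.

First, what the receiver observes, together with the crash of the sender, has an exact encoding with $O(kL)$ counters in which $\Delta$ and $\Phi$ remain parameters. For fixed $\Phi$, it has $O(\Delta^{(k+3)L})$ states. Second, for $k\ge2$, $L\ge k+5$, and $\Phi\ge1$, we construct a program for which every exact encoding has $\Omega(\Delta^{(k-1)(L-k-4)})$ states for infinitely many $\Delta$. Third, exponentially many states can be necessary if send events are observable, or if the receiver counts duplicates. Finally, Strong Accuracy for all $\Delta$ and $\Phi$ is undecidable for detectors with finite control and one timer, already with three messages, six locations, and the timeout $6\Phi+\Delta$.

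*Keywords:* failure detectors, partial synchrony, counter automata, state complexity.

## 1. Introduction

Partial synchrony [DLS88] makes it possible to detect crashes with timeouts [CT96]. It also makes verification expensive, because a model has to account for the ages of messages in transit.

Tran, Konnov, and Widder [TKW23] introduced the class of symmetric point-to-point algorithms and proved that two processes suffice to verify their universally quantified two-index properties. For the Chandra and Toueg failure detector, they reduced the system further to one sender, one receiver, and one buffer. Their buffer has $2^{\Delta+1}$ values, and its encoding in a counter automaton needs a fixed $\Delta$. For arbitrary bounds, they turned to interactive proofs. They also asked how discrete partial synchrony can be expressed in timed automata.

We investigate which of these costs are unavoidable. For the usual properties of failure detectors, the exponential cost can be removed in the whole class. What remains is a polynomial whose degree is, in the worst case, about the number of messages times the length of the program.

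**Contributions.** We consider programs with $L$ locations and $k$ distinct messages whose loop contains a send and a receive. An encoding is exact if it produces precisely the possible *views* of the receiver.

1. We give an exact encoding by a counter automaton with $O(kL)$ counters and parameters $\Delta$ and $\Phi$. For a fixed program and fixed $\Phi$, it has $O(\Delta^{(k+3)L})$ states. If $k=1$, as in the Chandra and Toueg detector, two counters suffice.
2. For $k\ge2$, $L\ge k+5$, and $\Phi\ge1$, we prove a lower bound of $\Omega(\Delta^{(k-1)(L-k-4)})$ states, for one program and infinitely many $\Delta$. Hence the optimal exponent is $(1+o(1))kL$ when $k$ and $L/k$ grow. We derive a lower bound on the number of clocks in timed automata.
3. We show that the polynomial bound fails under two small extensions of the view. If $\Phi\ge1$ and send events are visible, a single heartbeat message forces $2^{\Omega(\Delta)}$ states. If duplicates are counted, two messages force this for infinitely many $\Delta$.
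4. We prove that the interactive step of [TKW23] cannot be replaced by a decision procedure for the whole class. For a fixed program with three messages, it is undecidable whether a one-timer detector satisfies Strong Accuracy for all $\Delta$ and $\Phi$. The timeout is the value $6\Phi+\Delta$ used in [TKW23].

The lower bounds on states concern exact encodings. An abstraction that is incomplete, or tailored to one detector, may be smaller.

**Structure.** Section 2 describes the challenges, and Section 3 defines the model. Section 4 states the bounds on encodings, which are proved in Sections 5 and 6. Section 7 proves undecidability. Section 8 discusses related work.

## 2. Challenges in encoding the message buffer

The properties verified in [TKW23] come from [CT96]:

- *Strong Accuracy:* a process is suspected only after it has crashed.
- *Eventual Strong Accuracy:* from some time on, correct processes do not suspect each other.
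- *Strong Completeness:* from some time on, all correct processes suspect all crashed ones.

For a receiver that monitors a sender, these properties depend only on what the receiver gets in each step and on the crash of the sender. We want a small model of the scheduler, the sender, and the buffer that preserves this information. There are three obstacles.

1. The speed of the sender varies, so the buffer really can have exponentially many contents.
2. Messages overtake each other. Copies of one message may arrive immediately, while copies of another wait for $\Delta$ time units. The receiver then observes the same part of the sender's schedule twice, and the observations must be consistent.
3. The model should be written once for all values of $\Delta$ and $\Phi$.

## 3. Model of Computation

We use the partially synchronous model of [TKW23, Section 3], restricted to one sender and one receiver. Time is discrete. Throughout, $\Delta\ge1$, $\Phi\ge0$, and $F=\Phi+1$.

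### 3.1. Programs and Detectors

In a symmetric point-to-point algorithm, the current location alone determines the next location and the message to be sent. We call this part of the algorithm its *program*. It has $L$ locations, each of which sends a fixed message, receives, or computes.

Both processes start at the same location and eventually repeat a cycle of length $C\le L$. We assume that the cycle contains a send and a receive. So the number $k$ of distinct messages is less than $L$. Any $L$ consecutive steps of a process visit every location of the cycle.

We use the following programs.

- The *heartbeat program* repeats three locations: send "alive", receive, compute. These correspond to the tasks of the Chandra and Toueg detector.
- The program $P_{k,L}$ repeats $L-k$ receives followed by sends of distinct messages $m_1,\dots,m_k$.

A *detector* keeps a variable for each monitored process. In every step, it updates this variable from the old value, the location, and the **set** of messages delivered from that process. The variable determines whether that process is suspected.

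### 3.2. Executions

A *schedule* is an integer sequence $0=t_0<t_1<\cdots$ whose *gaps* $t_i-t_{i-1}$ are at most $F$. Step $i$ takes place at time $t_i$. It is *slow* if its gap exceeds 1. The receiver has an infinite schedule $r$. The sender has a schedule $s$ that is infinite or ends with the time of its crash, at which it takes no step. This is Constraint (PS2) of [TKW23].

Constraint (PS1) says that a receive step leaves no message of age at least $\Delta$ in transit. For a receive step $j$, let $j^-$ be the preceding receive step, and define the *window*
$$W_j=(r_{j^-}-\Delta,\ r_j].$$
The first window has left end $-\infty$. An *execution* consists of $r$, $s$, and a map $\delta$ that assigns to each send step $i$ a receive step $\delta(i)$ with $s_i\in W_{\delta(i)}$. We call $W_{\delta(i)}$ the window of the send.

Every window contains at least $\Delta+1$ integers, and both ends of $W_j$ increase with $j$. It is always legal to deliver a message with delay at most $\Delta$. It is also legal to deliver it *at the first opportunity*, that is, at the first receive step that is not earlier than the send.

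A process that monitors itself is the special case $s=r$. A crash of the receiver only ends its observations, so we omit it.

An execution is *ordered* if, for each message, its copies are delivered in the order in which they were sent, with ties allowed.

**Lemma 3.1.** *Every execution can be made ordered without changing the schedules or the number of copies of each message delivered at each step.*

*Proof.* Fix a message, and sort the values of $\delta$ on its sends as $j_1\le j_2\le\cdots$. Each value occurs finitely often. Deliver the $n$-th copy at $j_n$.

One of the first $n$ copies was originally delivered at $j_n$ or later, so the $n$-th copy is sent after the left end of $W_{j_n}$. One of the copies from the $n$-th on was originally delivered at $j_n$ or earlier, so the $n$-th copy is sent by time $r_{j_n}$. ∎

### 3.3. Views and Encodings

The *view* of an execution is the word $S_1S_2\cdots$, where $S_j$ is the set of messages delivered in step $j$ of the receiver. If the sender crashes, we insert a letter $\dagger$ before the first receiver step that is not earlier than the crash. The view determines the three properties of Section 2 for this pair of processes.

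**Definition 3.2 (Encoding).** An *encoding* of a set of infinite words is a finite transition system, possibly with silent transitions, whose finite paths from initial states generate exactly the finite prefixes of these words.

Our lower bounds use only words without $\dagger$. For each such finite word, some finite-state detector suspects the sender exactly when the view begins with that word. Hence the lower bound for views applies to every model that gives the right verdict on Strong Accuracy for all finite-state detectors with the given program.

A prefix without $\dagger$ also occurs in an execution without a crash. To see this, replace the later crash by further steps, and deliver the new messages at the first opportunity.

A *counter automaton* has finite control and integer counters. Its initial condition and transitions are Presburger formulas over the counters and the parameters $\Delta,\Phi$. Fixing the parameters gives an *instance*.

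## 4. Bounds on the Size of Encodings

In state bounds, hidden constants may depend on the program and on $\Phi$.

**Theorem 4.1.** *For every program with $L$ locations and $k$ messages, there is a counter automaton with $O(kL)$ counters such that, for all $\Delta$ and $\Phi$, its instance encodes the views and generates exactly the views as infinite words. At most $(k+3)L$ counters range over $[0,\Delta]$, and the others range over $[0,F]$. If $k=1$, two counters of absolute value at most $\Delta+LF$ suffice instead.*

**Theorem 4.2.** *Let $k\ge2$, $L\ge k+5$, and $\Phi\ge1$. For all sufficiently large $\Delta\equiv2\pmod L$, every encoding of the views of $P_{k,L}$ has at least*
$$\binom{\lfloor \Delta/(8kL)\rfloor}{L-k-4}^{k-1}=\Omega\big(\Delta^{(k-1)(L-k-4)}\big)$$
*states.*

Let $e(k,L)$ be the infimum of all $e$ such that, for every program with $k$ messages and $L$ locations and every fixed $\Phi$, the views have encodings with $O(\Delta^e)$ states.

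**Corollary 4.3.** *For $k\ge2$ and $L\ge k+5$,*
$$(k-1)(L-k-4)\ \le\ e(k,L)\ \le\ (k+3)L.$$
*Moreover, fix $\Phi\ge1$. Suppose that timed automata with $d$ clocks, $O(1)$ locations, and integer constants $O(\Delta)$ generate the prefixes of the views of $P_{k,L}$ as their untimed words, for all $\Delta$. Then $d\ge(k-1)(L-k-4)$.*

*Proof.* The inequalities follow from the two theorems. The region automata [AD94] of the timed automata generate the same untimed words and have $O(\Delta^d)$ states. ∎

Next we allow more to be observed. The *joint trace* of a crash-free execution lists the sender's sends and the receiver's receive steps in temporal order, with sends first in case of ties. A send is written $\sigma$. A receive step is written $1$ if it delivers something, and $0$ otherwise. The two-index formulas in the cutoff theorem of [TKW23] can observe these events, since they may refer to the states of both processes. The *counting view* is defined like the view, except that each $S_j$ is a multiset.

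**Theorem 4.4.** *Let $\Phi\ge1$.*

*(a) Every encoding of the joint traces of the heartbeat program has $\Omega(2^{\Delta/6}/\Delta)$ states.*

*(b) For all sufficiently large $\Delta\equiv2\pmod7$, every encoding of the counting views of $P_{2,7}$ has at least $2^{\lfloor\Delta/22\rfloor}$ states.*

Thus, for joint traces, the $\Delta+1$ bits used in [TKW23] are optimal up to a constant factor.

The proofs are based on the following observations.

- Whenever the sender has lost enough time for a whole cycle, it might as well have run that cycle. Away from a few places, the additional messages merge with existing deliveries (Lemma 5.2).
- A longest possible absence of one message fixes the speed of the receiver and the position of the sender in its cycle (Lemma 6.2).
- Between two such fixed positions, fewer than $L$ lost time units cannot be exchanged for a cycle. A fast message and a slow message then bound the times of these losses from both sides (Lemma 6.4).

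## 5. Detailed Proofs for the Upper Bound

### 5.1. A Normal Form for the Sender

**Definition 5.1 (Normal execution).** An execution is *normal* if it is ordered and the steps of the sender can be divided into consecutive finite *pieces* such that:

- (N1) any $\Delta$ consecutive times contain the first steps of at most $k+1$ pieces;
- (N2) apart from its first $L$ and last $L$ steps, each piece has fewer than $L$ slow steps.

**Lemma 5.2.** *For every execution, there is a normal execution with the same view, the same receiver schedule, and the same crash time.*

*Proof.* By Lemma 3.1, assume that the execution is ordered. In an interval $[u,v]$ of sender steps, call a message *left-anchored* if the windows of all its sends in $[u,v]$ contain $s_u$. Call it *right-anchored* if they all contain $s_v$. The interval is *good* if every message is left-anchored or right-anchored. A single step is good.

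We form pieces greedily. The piece starting at $u$ ends at the first $v$ such that $[u,v+1]$ is not good or $v$ is the last step before the crash. Such a $v$ exists. Indeed, without a crash, a message of the cycle eventually has a send whose window misses $s_u$, and the window of its first send misses $s_v$ for large $v$.

*Condition (N1).* Let $u_1<\dots<u_{k+2}$ be the first steps of consecutive pieces. Each of the $k+1$ intervals $[u_p,u_{p+1}]$ has a message that is anchored on neither side. So the same message $m$ has this property for two indices $p<q$.

Some $m$-send $i\in[u_p,u_{p+1}]$ has a window that misses $s_{u_p}$. This window lies entirely after $s_{u_p}$, so $r_{\delta(i)}>s_{u_p}+\Delta$. Some $m$-send $i'\in[u_q,u_{q+1}]$ has a window that misses $s_{u_{q+1}}$, so $r_{\delta(i')}<s_{u_{q+1}}$. Since $i\le i'$ and the execution is ordered, $s_{u_{q+1}}-s_{u_p}>\Delta$. This proves (N1).

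*Rescheduling a piece.* Pieces with at most $2L$ steps already satisfy (N2). For a longer piece $[u,v]$, put $p=u+L-1$, $q=v-L+1$, and $n=q-p$. Let $g_1,\dots,g_n$ be the gaps between $s_p$ and $s_q$. Write
$$\sum_{i=1}^n(g_i-1)=c+\rho,\qquad C\mid c,\quad 0\le\rho<C.$$
Choose integers $1\le g_i'\le g_i$ with $\sum_i(g_i'-1)=\rho$. Replace the old gaps by $c$ gaps equal to 1, followed by $g_1',\dots,g_n'$.

The new times are $t_0=s_p,\ t_1,\dots,t_{n+c}=s_q$, and at most $\rho<L$ of the new gaps exceed 1. Since $p\ge L$, all these steps are on the cycle. As $C\mid c$, the new steps at times $t_i$ and $t_{i+c}$ both have the location of the old step $p+i$. All steps from time $s_q$ on keep their locations. Moreover,
$$t_i\ \le\ s_{p+i}\ \le\ t_{i+c}\qquad(0\le i\le n).\tag{1}$$
The first inequality holds because $t_i-s_p-i=\sum_{j\le i-c}(g'_j-1)\le\sum_{j\le i}(g_j-1)$. The second holds because $s_q-t_{i+c}=\sum_{j>i}g'_j\le\sum_{j>i}g_j$.

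*Delivering the messages.* Consider a message $m$ of the cycle.

Suppose that $m$ is left-anchored. For each old $m$-send $p+i$ with $0<i<n$, give its delivery step to the new send at time $t_i$. The window contains $s_u$ and $s_{p+i}$, so it contains $t_i$ by (1). The last $L$ steps of the piece include an $m$-send, whose window contains $[s_u,s_q]$. Deliver all remaining new copies of $m$ together with that one.

Otherwise, $m$ is right-anchored. Use $t_{i+c}$ in place of $t_i$. Deliver the remaining copies together with an $m$-send among the first $L$ steps, whose window contains $[s_p,s_v]$.

Every old delivery survives, and every additional copy joins a delivery of the same message. Hence the view is unchanged. The changes to different pieces are independent and do not move their first or last steps. We perform all of them and apply Lemma 3.1 once more. ∎

### 5.2. The Counter Automaton

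*Proof of Theorem 4.1 for general $k$.* The *history* at time $t$ is the binary word of length $\Delta$ that records at which of the times $t-\Delta+1,\dots,t$ the sender took a step.

Write a step with gap $g$ as $0^{g-1}1$, and call a word consisting of one repeated letter a *block*. By (N2), a piece consists of at most $L$ blocks of ones of arbitrary length and at most $5L$ blocks of length at most $F$. By (N1), a history contains steps of at most $k+2$ pieces. It may also have a block of zeros at each end.

The length of the first block of zeros is determined by the other lengths and $\Delta$. So every history of a normal execution fits into $(k+2)L+1$ counters in $[0,\Delta]$ and $5(k+2)L$ counters in $[0,F]$. The control state stores the order and the letters of the blocks.

The automaton also stores:

- the receiver's location, the sender's location at the beginning of the history, and whether the sender has crashed;
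- for each process that has not crashed, the time since its last step;
- for each message $m$, the number $n_m$ of copies in transit with age less than $\Delta$;
- for each message, a flag saying whether older copies are in transit, as in [TKW23, Section 7.2].

Since $k+1\le L$, at most $(k+3)L$ counters range over $[0,\Delta]$.

The automaton simulates one time unit as follows. It first drops the oldest letter of the history. If that letter is an $m$-send, the copy is still in transit exactly when $n_m$ equals the number of $m$-sends in the old history, because the execution is ordered. In that case, it decrements $n_m$ and sets the flag.

It then chooses which processes step and whether the sender crashes, subject to the bound on gaps, and appends the new letter. A send of $m$ increments $n_m$. A receive clears all flags and decreases each $n_m$ by any amount between $0$ and $n_m$. It outputs the messages whose flag was set or whose counter decreased. Other receiver steps output $\emptyset$, and a crash first outputs $\dagger$. The move is disabled if the new history does not fit.

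These moves are Presburger definable. The letter at a given position of the history is specified by linear inequalities on the block lengths, so the shift needs one universal quantifier. The current location of the sender and the number of $m$-sends in the history depend only on the stored location and the number of ones. Apart from finitely many values, they are constant or affine on residue classes modulo $C$.

Every infinite path is an execution. Every finite path extends to an execution, by letting live processes step at every time and delivering everything. Conversely, every normal execution is a path. Lemma 5.2 completes the proof. ∎

### 5.3. The Case of One Message

For $k=1$, we let the simulation of the sender lag behind that of the receiver. This idea comes from communicating timed automata [KY06, AAK17].

*Proof of Theorem 4.1 for $k=1$.* An *event* of the sender is a step or its crash. A counter $x$ holds the time of the first unprocessed event minus the time of the receiver's last step. Initially, $x\in[1,F]$. Processing a sender step advances the sender's location and adds a gap in $[1,F]$ to $x$.

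A receiver step subtracts a gap $g\in[1,F]$ from $x$. If it is a receive, the automaton then processes zero or more sender steps, each only while $x\le0$, and must finish with $x>-\Delta$. It outputs the message exactly if it has processed a send.

At most once, just after subtracting a receiver gap $g$, the automaton may output $\dagger$. It then guesses the relative crash time $y\in(-g,0]$ with $y\ge x$, and sets a second counter to $z=y-x$. Later sender gaps are subtracted from $z$, which must stay nonnegative. When $z=0$, the next event is the crash, and the automaton discards $x$ and the constraints on it.

Both counters have absolute value at most $\Delta+LF$. Every processed send lies in the window of the current receive step. Hence infinite paths are executions, and finite paths extend to executions.

Conversely, take an ordered execution. At receive step $j$, process all sender steps up to the last one that is a send delivered at $j$ or takes place by time $r_j-\Delta$. The newly processed sends are exactly those delivered at $j$. ∎

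## 6. Detailed Proofs for the Lower Bounds

### 6.1. Two Auxiliary Lemmas

The first lemma is the fooling-set method [Bir92].

**Lemma 6.1.** *Suppose that a transition system generates $u_xv_x$ for every $x\in X$, but for $x\ne y$ does not generate both $u_xv_y$ and $u_yv_x$. Then it has at least $|X|$ states.*

*Proof.* Fix a path for each $u_xv_x$. If two paths were in the same state after $u_x$ and $u_y$, their suffixes could be exchanged. ∎

Put $G=LF+\Delta-1$.

**Lemma 6.2.** *Consider a crash-free execution of $P_{k,L}$. Suppose that step $E+G$ of the receiver is a receive, and that message $m$ is not delivered in steps $E+1,\dots,E+G$. Then none of these steps is slow. Moreover, there is an index $i$ such that $s_i=r_E$, $s_{i+L}=r_E+LF$, and step $i+L$ sends $m$.*

*Proof.* Let $i$ be the last index with $s_i\le r_E$. Let $i'\le i+L$ be the first $m$-send after $i$. This copy is delivered after step $E$, and therefore after step $E+G$. So
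$$r_E+LF\ \ge\ s_i+(i'-i)F\ \ge\ s_{i'}\ \ge\ r_{E+G}-\Delta+1\ \ge\ r_E+G-\Delta+1\ =\ r_E+LF.$$
All the inequalities are equalities. ∎

### 6.2. Proof of Theorem 4.2

Put
$$w=L-k,\qquad a=m_{k-1},\qquad b=m_k,\qquad n=\lfloor\Delta/(8kL)\rfloor.$$
Positions $1,\dots,w$ of the cycle are receives, and position $w+j$ sends $m_j$. All congruences in this subsection are modulo $L$. We have $\Delta\equiv2$ and $G\equiv1$.

Let $X$ be the set of tuples $x=(x^1,\dots,x^{k-1})$ of words in $\{0,1\}^n$, each with exactly $w-4$ ones. Its size is the bound in the theorem.

A *pass* is one traversal of the cycle by the sender. The *phase* after step $i$ is $(s_i-i)\bmod L$. A step at position $p$ with phase $\varphi$ takes place at a time congruent to $p+\varphi$. A pass *raises the phase by $z$* if its first $z$ gaps are 2 and the others are 1. A *pause* consists of $L$ consecutive gaps equal to $F$, and leaves the phase unchanged.

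**Construction 6.3 (The execution $\pi_x$).** The receiver has the schedule $r_j=j$. The sender starts with a pause. Then, for $j=1,\dots,k-1$, it performs the following *segment*. All unspecified gaps are 1, including those after the last segment.

1. One pass raises the phase to 2. The increase is $2$ if $j=1$, and $j+2$ otherwise.
2. Next come $n$ *data passes*. In the $\nu$-th of them, the send of $b$ has gap $1+x^j_\nu$. The phase ends at $w-2$.
3. One pass raises the phase by $k+1-j$, to $L-1-j$.
4. The sender continues to its next send of $m_j$, whose time we call $E_j$. It then makes a pause and completes the current pass.

Let $H$ be the time at which the last data pass ends. We have $H\le\Delta/8+O(1)$, so $H\le\Delta/4$ for large $\Delta$. In the last segment, we insert enough passes before item 4 to obtain
$$\Delta-L<E_{k-1}\le\Delta.$$
Messages are delivered as follows.

- A copy of $m_j$ with $j<k$ is delivered at the first receive step that is not earlier than its send and lies outside $(E_j,E_j+G]$.
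- A copy of $b$ sent at a time $t\le H$ is delivered at the first receive step at or after $t+\Delta$.
- After time $H+\Delta$, every receive step delivers the oldest copy of $b$, until none is in transit. Call this time $Z_x$. Later copies are delivered at the first opportunity.

We check that this is an execution and record its properties. Put $E_0=0$ and $m_0=b$. The times $H$ and $E_j$, and the index $i_j$ with $s_{i_j}=E_j$, do not depend on $x$.

*Pauses.* Between the end of one pause and the beginning of the next, there are $L-2$ or $L-1$ gaps equal to 2, and all other gaps are 1. Hence
$$E_j-E_{j-1}-LF<(i_j-i_{j-1}-L)+L.\tag{2}$$
For $j\ge1$, we have $E_j\equiv(w+j)+(L-1-j)\equiv w-1$. So $E_j$ and $E_j+G$ are receive steps. The copy of $m_j$ sent at $E_j$ is delivered immediately. The next copy is sent at $E_j+LF>E_j+G-\Delta$, so the deliveries of $m_j$ are legal. Step $G$ is also a receive, and no $b$ arrives before time $LF+\Delta>G$. Thus:

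- (A) For $0\le j<k$, step $E_j+G$ is a receive, and $m_j$ is not delivered in $(E_j,E_j+G]$.

*Data passes.* Let $\beta_t(x)$ be the time at which pass $t$ sends $b$. For a data pass, its residue lies in $[2,w-2]$. Therefore:

- (B) The copy of $b$ from a data pass $t$ is delivered at step $\beta_t(x)+\Delta$, and the preceding step is a receive.
- (C) If $t$ and $t+1$ are data passes, the copy of $a$ from pass $t+1$ is sent and delivered at time $\beta_t(x)+L-1$.

*Emptying the buffer.* Up to time $Z_x$, the $i$-th copy of $b$ sent after $H$ is sent no earlier than $H+iL$ and delivered by $H+\Delta+iL$. This is legal. For large $\Delta$, the interval $(H+\Delta,2\Delta]$ contains at least $w(3\Delta/(4L)-1)>2\Delta/L$ receive steps. At most $2\Delta/L$ copies of $b$ are sent by time $2\Delta$. Using also $H\ge LF$, we get
$$E_{k-1}+LF\ \le\ Z_x\ \le\ 2\Delta\ \le\ E_{k-1}+G.\tag{3}$$
Finally, consecutive copies of a message are sent at least $L$ time units apart. So:

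- (D) Up to time $Z_x$, no step delivers two copies of $b$. Up to time $H$, no step delivers two copies of $a$.

Let $u_x$ be the first $G$ letters of the view of $\pi_x$, and let $v_x$ be the next $E_{k-1}$ letters.

**Lemma 6.4.** *If $u_xv_y$ is a prefix of a view, then $y^j_1+\dots+y^j_\nu\le x^j_1+\dots+x^j_\nu$ for all $j$ and $\nu$.*

*Proof.* Take an ordered, crash-free execution $\pi'$ with this prefix. We mark its quantities with primes.

*The receiver runs at full speed.* The word $u_xv_y$ satisfies (A). Lemma 6.2 for $m_0$ gives $r'_j=j$ for $j\le G$. Since $E_{k-1}\le G$, the lemma for $m_{k-1}$ extends this to all $j\le E_{k-1}+G$.

*The sender makes no additional pass.* For each $j$, Lemma 6.2 gives an index $i'_j\equiv i_j$ with $s'_{i'_j}=E_j$ and $s'_{i'_j+L}=E_j+LF$. The sender takes at most one step per time unit, so (2) yields
$$i'_j-i'_{j-1}<i_j-i_{j-1}+L.$$
The two differences are congruent, so $i'_j-i'_{j-1}\le i_j-i_{j-1}$. As $i'_0=i_0=0$, we obtain $i'_{k-1}\le i_{k-1}$.

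After time $E_{k-1}+LF$, the sender in $\pi_y$ steps at every time. By (3), the sender in $\pi'$ has therefore sent no more copies of $b$ by time $Z_y$ than the sender in $\pi_y$.

*Message $b$ bounds the send times from below.* Neither $u_x$ nor $u_y$ contains $b$. By (D) and the definition of $Z_y$, the number of steps up to $Z_y$ that deliver $b$ equals the number of copies sent by then in $\pi_y$. Hence each of these steps delivers exactly one copy in $\pi'$.

Both executions are ordered, so the $t$-th copy is delivered at the same step in both. For a data pass $t$, property (B) says that the window of this step has left end $\beta_t(y)-1$. Thus $\beta'_t\ge\beta_t(y)$.

*Message $a$ bounds the send times from above.* Let $t$ and $t+1$ be data passes. By (C) and (D), the word $u_x$ has $t+1$ deliveries of $a$ up to step $\beta_t(x)+L-1$. So $\pi'$ sends its $(t+1)$-th copy of $a$ by that time. Its $t$-th copy of $b$ is sent $L-1$ steps earlier. Thus $\beta'_t\le\beta_t(x)$.

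If $t$ is the $\nu$-th data pass of segment $j$ and $\nu<n$, then $\beta_t(y)\le\beta_t(x)$ is the claimed inequality. For $\nu=n$, both sums equal $w-4$. ∎

If both $u_xv_y$ and $u_yv_x$ are prefixes of views, all partial sums agree, and $x=y$. Theorem 4.2 follows from Lemma 6.1. ∎

### 6.3. Proof of Theorem 4.4

*(a)* Put $K=\lceil\Delta/3\rceil$ and $n=\lfloor K/2\rfloor$. Let $x\in\{0,1\}^n$ have $\lfloor n/2\rfloor$ ones. The receiver runs at full speed, so its $j$-th receive takes place at time $3j-1$. We call this time *round $j$*.

The sender sends in every odd round, and in round $2i$ if $i\le n$ and $x_i=1$. This is possible because $F\ge2$. A copy sent in round $j\le K$ is delivered in round $j+K$, which is legal since $3(K-1)<\Delta$.

After round $2K$, every round delivers the oldest copy, until none is left. These copies also wait at most $K$ rounds. The buffer does become empty, because the sender now sends only in every second round. Let $u_x$ be the joint trace up to round $K$, and let $v_x$ be the rest up to this point.

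The word $u_xv_y$ has as many letters $\sigma$ as letters $1$. In an ordered execution with this prefix, the $i$-th copy is therefore delivered at the $i$-th letter $1$.

Let $p_i(x)$ be the round of the $i$-th send in $u_x$. That copy is sent no later than receive number $p_i(x)$, and delivered at receive number $p_i(y)+K$. Receives are at least three time units apart, so it must be delivered by receive number $p_i(x)+K$. Hence $p_i(y)\le p_i(x)$ for all $i$. Lemma 6.1 gives at least $\binom{n}{\lfloor n/2\rfloor}\ge 2^n/(n+1)$ states.

*(b)* We use the notation of Section 6.2 with $k=2$ and $L=7$, but now $n=\lfloor\Delta/22\rfloor$ and $x\in\{0,1\}^n$. The receiver runs at full speed. The sender makes a pause, raises the phase to 2, and performs $n$ pairs of passes. In the $\nu$-th pair, every gap of the first pass is $1+x_\nu$. All other gaps are 1. For large $\Delta$, the pairs end by time $\Delta$.

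Copies of $a$ are delivered at the first opportunity. A copy of $b$ is delivered at the first receive step at which its age is at least $\Delta$. Properties (B) and (C) hold when $t$ is the first pass of a pair. Let $u_x$ and $v_x$ be the first and the next $G$ letters of the counting view.

Take an ordered, crash-free execution with prefix $u_xv_y$. Lemma 6.2 for $b$ gives $r'_j=j$ for $j\le G$, and $r'_j\ge j$ holds for all $j$. The multiplicities determine the step at which each copy is delivered. Hence (B) gives $\beta'_t\ge\beta_t(y)$, and (C) gives $\beta'_t\le\beta_t(x)$. Every partial sum of $y$ is thus at most that of $x$. Lemma 6.1 gives $2^n$ states. ∎

## 7. Undecidability for Parametric $\Delta$ and $\Phi$

A *one-timer detector* keeps, for each monitored process, a finite control state and a timer. The timer counts the receiver's steps since the start or the last reset. The control can reset it and test whether it has reached $T=6\Phi+\Delta$. Until its first suspicion, the Chandra and Toueg detector with this initial timeout has this form.

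**Theorem 7.1.** *From a two-counter machine $M$, one can compute a one-timer detector with program $P_{3,6}$ that satisfies Strong Completeness for all $\Delta$ and $\Phi$, and satisfies Strong Accuracy for all $\Delta$ and $\Phi$ if and only if $M$ does not halt. If $M$ halts, a violation occurs with $\Phi=1$.*

The machine starts with both counters at zero. Its instructions are increments, conditionals that branch on zero and otherwise decrement, and halt. Halting is undecidable [Min67]. Since Strong Accuracy is decidable for fixed bounds, the theorem also shows that the least failing value of $\Delta+\Phi$ has no computable bound in terms of the detector.

### 7.1. The Detector

Call the messages $a,b,c$. The detector checks that its view follows the script below. At the first deviation, it resets the timer and switches to a *default mode*. There it suspects the sender forever once $T+11$ consecutive steps deliver nothing.

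**(S1)** The timeout is $T=6n$ with $n\ge4$. Steps $1,\dots,6n+1$ deliver nothing, and steps $6n+2$ and $6n+3$ both deliver $\{a,b,c\}$.

The control checks the condition on $T$ when the timer first expires. The remaining steps are divided into *frames* of six steps. Frame $i$ ends with step $6(n+i)+3$, so its last three steps are receives. A frame has *effect* $(e_a,e_b,e_c)\in\{-1,0,1\}^3$ if each message $m$ is delivered exactly in its last $2-e_m$ steps.

The *stock* of $m$ after frame $i$ is $n+2i$ minus the number of steps that have delivered $m$. The detector does not store it. Each stock is $n-2$ after (S1), and every frame adds its effect.

Put $B=n-3$. A *timed sequence* consists of three frames with effect zero followed by $B$ further frames. Its length is exactly $T$, so the timer can check it. A *move* $m\to m'$ is a frame with effect $-1$ on $m$, $+1$ on $m'$, and $0$ on the third message.

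**(S2)** One frame has effect $(-1,-1,-1)$. A timed sequence with $B$ frames of effect $(-1,-1,0)$ follows. The stocks are now $(0,0,B)$.

**(S3)** The detector simulates $M$, with the stocks of $a$ and $b$ as counters. The operations on $a$ are as follows, and those on $b$ are symmetric.

- An increment is a move $c\to a$.
- A decrement is a move $a\to c$.
- A zero test consists of two timed sequences. The first has zero or more moves $b\to a$ followed by zero or more moves $c\to b$. The second likewise has moves $b\to c$ followed by moves $a\to b$.

At a conditional, the first frame tells the detector which branch is taken. The timer is reset before each instruction and each timed sequence. When the simulation reaches the halting instruction, the detector suspects the sender forever.

### 7.2. Proof of Theorem 7.1

*Strong Completeness.* After a crash, deliveries eventually stop. The script requires deliveries in every frame. So the detector reaches the halting instruction or enters the default mode. In both cases, it eventually suspects the sender forever.

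*The default mode is accurate.* Steps $j+1,\dots,j+T+11$ include a receive step $j+g$ with $g\ge T+6=6F+\Delta$. A sender that has not crashed sends a message in $(r_j,r_j+6F]$. This message is delivered by step $j+g$.

*A false suspicion implies that $M$ halts.* A false suspicion can only come from the script. By (S1), the first copy of $a$ is not delivered by the receive step $T+1$. Hence
$$4\Phi+4\ \ge\ s_4\ >\ r_{T+1}-\Delta\ \ge\ 6\Phi+1,$$
and so $\Phi\le1$.

If $\Phi=1$, then $s_4=8$ and $r_{6n+1}=6n+1$. Frame $i$ ends by time $6n+12i+5$. By then, the sender has taken at most $6(n+2i)+1$ steps and sent at most $n+2i$ copies of each message. If $\Phi=0$, it has sent only $n+i$ copies. In both cases, all stocks are nonnegative after every frame.

During (S3), the stocks $(x,y,z)$ satisfy $x+y+z=B$. Nonnegativity makes every decrement correct. In a zero test for $a$, the first timed sequence has at most $y$ moves $b\to a$ and at most $z$ moves $c\to b$. It has $B$ moves in total. So $x=0$, and the stocks become $(y,z,0)$. By the same count, the second sequence restores $(0,y,z)$. Hence the simulation is faithful, and $M$ halts.

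*If $M$ halts, a false suspicion is possible.* Choose $n\ge4$ such that $B$ bounds the sum of the counters in the halting run. Put $\Phi=1$ and $\Delta=6n-6$, so that $T=6n$.

The sender's first four gaps are 2, and its later gaps are 1. The receiver's first $6n+1$ gaps are 1, and its later gaps are 2. We deliver messages as the script for the halting run prescribes, always taking just the oldest copy. At the end of frame $i$, exactly $n+2i$ copies of each message have been sent. So the stocks are the numbers of copies in transit.

Every prescribed copy is available. This is clear in (S1). The receive steps of a frame span four time units, in which at most one copy of each message is sent. The last of these steps delivers every message and leaves a nonnegative stock. So the earlier deliveries in the frame do not need that new copy.

No copy becomes too old. At step $6n+1$, the oldest has age $6n-7<\Delta$. Copies of a message are sent every six time units, so the same bound holds whenever at most $n-1$ of them are in transit. This is the case after steps $6n+2$ and $6n+3$, and after each receive of the first frame. Every later frame starts with stocks at most $n-3$ and adds two copies of each message.

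Thus the detector reaches the halting instruction and suspects a correct sender. ∎

## 8. Related work

### 8.1. Encodings of message buffers

The closest work is [TKW23], from which we take the model, the reduction to one sender and one receiver, and the abstraction of old messages. Atif, Mousavi, and Osaiweran [AMO12] model checked instances of failure detectors with bounded buffers. Konnov, Widder, Spegni, and Spalazzi [KWSS17] studied how accurately numbers of messages can replace sets of messages. We are not aware of earlier lower bounds on the size of exact encodings in the model of [TKW23].

### 8.2. Timed channels and parametric timing

Krčál and Yi [KY06], Clemente et al. [CHSS13], and Abdulla, Atig, and Krishna [AAK17] translate timed processes with FIFO channels into counter automata by letting their local times differ. Section 5.3 adapts this idea. With several messages that overtake each other, a single time difference is not enough, as Theorem 4.2 shows. Lemma 5.2 instead relies on the merging of duplicates.

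Reachability in parametric timed automata is undecidable with three clocks [AHV93], and in discrete time already with two clocks and two parameters [PTA26]. In Theorem 7.1, the detector has a single timer, the sender is fixed, and the receiver cannot write to the channel. Counters are represented by numbers of messages in transit, as in [CHSS13]. Our zero test shifts a fixed total through a chain of counters. This technique comes from lower bounds for Petri nets [Lip76, CO21, Las22].

## 9. Conclusion

The views of a symmetric point-to-point program have exact encodings of size polynomial in $\Delta$. The optimal degree is asymptotically $kL$ when $k$ and $L/k$ grow. Observing sends or counting duplicates makes exponential size unavoidable for some programs. Even though a fixed number of counters suffices for views, parametric verification is undecidable with three messages and one timer.

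Two questions remain open. Our bounds do not determine $e(k,L)$ exactly. For example, they place $e(2,L)$ between $L-6$ and $5L$. We also do not know whether parametric verification of one-timer detectors is decidable for programs with one or two messages.

## References

[AAK17] P. A. Abdulla, M. F. Atig, and S. Krishna. Communicating timed processes with perfect timed channels. arXiv:1708.05063, 2017.

[AD94] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.

[AHV93] R. Alur, T. A. Henzinger, and M. Y. Vardi. Parametric real-time reasoning. *STOC*, 1993.

[AMO12] M. Atif, M. R. Mousavi, and A. Osaiweran. Formal verification of unreliable failure detectors in partially synchronous systems. *SAC*, 2012.

[Bir92] J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43(4), 1992.

[CHSS13] L. Clemente, F. Herbreteau, A. Stainer, and G. Sutre. Reachability of communicating timed processes. *FoSSaCS*, 2013. arXiv:1209.0571.

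[CO21] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.

[CT96] T. D. Chandra and S. Toueg. Unreliable failure detectors for reliable distributed systems. *Journal of the ACM* 43(2), 1996.

[DLS88] C. Dwork, N. Lynch, and L. Stockmeyer. Consensus in the presence of partial synchrony. *Journal of the ACM* 35(2), 1988.

[KWSS17] I. Konnov, J. Widder, F. Spegni, and L. Spalazzi. Accuracy of message counting abstraction in fault-tolerant distributed algorithms. *VMCAI*, 2017.

[KY06] P. Krčál and W. Yi. Communicating timed automata: the more synchronous, the more difficult to verify. *CAV*, 2006.

[Las22] S. Lasota. Improved Ackermannian lower bound for the Petri nets reachability problem. *STACS*, 2022.

[Lip76] R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

[Min67] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

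[PTA26] Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.

[TKW23] T.-H. Tran, I. Konnov, and J. Widder. A case study on parametric verification of failure detectors. *Logical Methods in Computer Science* 19(1):17, 2023. arXiv:2112.08826.
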